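\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newcommand{\vect}[1]{\boldsymbol{#1}}
\newcommand{\cV}{\mathcal V}
\newcommand{\cM}{\mathcal M}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\E}{\mathbb E}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title{Sharp Bounds on the Misalignment of Actions and Opinions in Networks of Coordinating and Anti-Coordinating Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
In the coevolutionary model of actions and opinions, an agent may settle on an action that their own opinion opposes. We determine how large the share of such misaligned agents can be at equilibrium. On undirected networks with a common action weight $\lambda<1/2$, the share is below $(1-2\lambda)/(2-3\lambda)$, and this constant is optimal. If the weights range over $[\lambda_-,\lambda_+]$, a misaligned majority is possible exactly when $1/\lambda_--1/\lambda_+>1$. We then consider homogeneous populations on a single undirected layer, with no advantage for either action, and find the exact worst-case share for all parameter values. For coordinating agents, it vanishes continuously at an explicit threshold. For anti-coordinating agents, it equals the optimal constant inside an explicit window of parameters and is zero outside. In the part of the window where consensus is not an equilibrium, there are networks on which every equilibrium is nearly worst-case. For strongly connected directed networks with a common action weight, we obtain the optimal bound on the social power of the misaligned agents.
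\end{abstract}}

\maketitle

\IEEEraisesectionheading{\section{Introduction}\label{sec:intro}}

\IEEEPARstart{M}{athematical} models of social influence have long been used to explain why groups agree or remain divided~\cite{degroot,fj}. Social psychology documents a further kind of disagreement, between what one person believes and what that person does. It underlies preference falsification, pluralistic ignorance, and unpopular norms~\cite{kuran,prentice}, and it has motivated models that separate private opinions from public behavior~\cite{centola,ye2019}.

The coevolutionary framework of~\cite{zino2020,aghbolagh} lets a binary action and a continuous opinion influence each other on a two-layer network. Its ability to represent a mismatch between the two is one of its stated motivations~\cite{aghbolagh,raineri}. Unpopular norms were studied in an early version of the framework, largely by simulation~\cite{zino2020}, and pluralistic ignorance was simulated in its game-theoretic version~\cite{aghbolagh}.

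Liang \textit{et al.} extended the game to anti-coordinating agents and gave conditions for consensus and polarized equilibria~\cite{liang}. They call an agent \emph{misaligned} if their action and opinion have opposite signs. Both kinds of equilibria that they study contain no such agent, and the same is true of the equilibria analyzed in a recent extension to social dilemmas~\cite{davidson}. This leaves a basic question: \emph{how many agents can be misaligned at an equilibrium?}

The closest work that we know on this question is by Zhao and Chelnokova~\cite{zhao}, who study the worst equilibrium of a game with \emph{fixed} private opinions. There, every agent can be misaligned at once, and deciding whether the worst mismatch on a given network stays within a tolerance is coNP-complete. In the coevolutionary model, opinions are themselves produced by the actions taken in the network, and we show that this imposes limits that hold on all networks.

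In this paper, we answer the question for the model of~\cite{liang}, in which agents have no prejudices. We make three contributions. First, we prove optimal bounds that hold for any mixture of coordinating and anti-coordinating agents. On undirected networks with a common action weight $\lambda<1/2$, the share of misaligned agents is below
\begin{equation}\label{eq:h}
h(\lambda):=\frac{1-2\lambda}{2-3\lambda}<\frac12 .
\end{equation}
We also find the optimal constant for unequal action weights. For strongly connected directed networks with a common action weight, we find the optimal bound when agents are counted by social power.

Second, for homogeneous populations on a single undirected layer, with no advantage for either action, we compute the worst-case share for all parameter values. This identifies exactly when consensus and polarized configurations account for all equilibria on all such networks. The share varies continuously for coordinating agents, whereas for anti-coordinating agents it is either $0$ or $h(\lambda)$.

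Third, in the same setting, we show that anti-coordination can make misalignment unavoidable. Whenever misalignment is possible and consensus is not an equilibrium, there are networks with exactly two equilibria, both with a share arbitrarily close to $h(\lambda)$.

Section~\ref{sec:prelim} collects preliminaries and Section~\ref{sec:model} recalls the model. The general bounds are in Section~\ref{sec:general}. Sections~\ref{sec:coo} and~\ref{sec:anti} treat coordinating and anti-coordinating agents, and Section~\ref{sec:conclusion} discusses open problems. The longer proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and Graph Theory}
Vectors are written in bold, $\vect 1$ is the all-ones vector, and inequalities and absolute values of vectors are entry-wise. A \emph{layer} on $\cV=\{1,\dots,n\}$ is a row-stochastic matrix $W$, with an edge from $i$ to $j$ when $w_{ij}>0$. As in~\cite{liang}, it is \emph{undirected} if $W=W^\top$. It is \emph{connected} if $W$ is irreducible, and \emph{loopless} if its diagonal is zero.

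A connected layer has a unique probability vector $\vect\pi$ with $\vect\pi^\top W=\vect\pi^\top$. The entry $\pi_i$ is the weight of agent $i$ in the DeGroot consensus~\cite{degroot}, and we call $\pi(\mathcal S):=\sum_{i\in\mathcal S}\pi_i$ the \emph{social power} of a set $\mathcal S$. If $W$ is doubly stochastic, then $\pi(\mathcal S)=|\mathcal S|/n$.

\subsection{Games and Markov Chains}
A strategy profile is a Nash equilibrium (NE) if no player gains from a unilateral deviation. An \emph{exact potential} is a function whose change under any unilateral deviation equals the change in the deviator's payoff~\cite{monderer}. We also use the following classical fact on return times.

\begin{lemma}[Kac~\cite{kac}; see also {\cite[Ch.~2]{aldous}}]\label{lem:kac}
Let $W$ be connected and $\emptyset\ne\mathcal S\subseteq\cV$. Let $(I_t)$ be the Markov chain with transition matrix $W$, with $I_0$ drawn from $\vect\pi$ conditioned on $\mathcal S$, and let $T=\min\{t\ge1:I_t\in\mathcal S\}$. Then $\E T=1/\pi(\mathcal S)$, and $I_T$ has the same law as $I_0$.
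\end{lemma}

\section{Model}\label{sec:model}

\subsection{Payoff Function and Update Rule}
We follow~\cite{liang}. Agent $i\in\cV$ has an action $x_i\in\{-1,+1\}$ and an opinion $y_i\in[-1,1]$, and the state is $\vect z=(\vect x,\vect y)$. The network consists of a layer $A$, on which actions are observed, and a layer $W$, on which opinions are exchanged. The payoff of agent $i$ is
\begin{equation}\label{eq:payoff}
\begin{split}
f_i={}&\frac{\varepsilon_i\lambda_i(1-\beta_i)}{4}\sum\nolimits_j a_{ij}\big[(1-x_i)(1-x_j)\\
&\qquad+(1+\alpha)(1+x_i)(1+x_j)\big]\\
&-\frac{(1-\lambda_i)\beta_i}{2}\sum\nolimits_j w_{ij}(y_i-y_j)^2\\
&-\frac{\lambda_i\beta_i}{2}(y_i-x_i)^2 .
\end{split}
\end{equation}
Here $\lambda_i,\beta_i\in(0,1)$ are the weights of actions and opinions, and $\alpha\ge0$ is the advantage of action $+1$. The agent is coordinating if $\varepsilon_i=+1$ and anti-coordinating if $\varepsilon_i=-1$. Define
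\begin{equation*}
\begin{split}
\delta_i(\vect z)={}&\frac{\varepsilon_i\lambda_i(1-\beta_i)}{2}\sum\nolimits_j a_{ij}\big[2x_j+\alpha(1+x_j)\big]\\
&+2(1-\lambda_i)\lambda_i\beta_i(W\vect y)_i .
\end{split}
\end{equation*}
By~\cite[Proposition~1]{liang}, an active agent first sets $x_i$ to the sign of $\delta_i(\vect z)$, keeping it if $\delta_i(\vect z)=0$, and then sets $y_i$ to $(1-\lambda_i)(W\vect y)_i+\lambda_ix_i$.

\subsection{Equilibria}
An \emph{equilibrium} is a state that no activation changes. Equivalently, for all $i\in\cV$,
\begin{align}
&y_i=(1-\lambda_i)(W\vect y)_i+\lambda_ix_i,\label{eq:E1}\\
&x_i\delta_i(\vect z)\ge0.\label{eq:E2}
\end{align}
It is \emph{strict} if all the inequalities \eqref{eq:E2} are strict. On loopless networks, the equilibria are exactly the NEs of \eqref{eq:payoff}. Our upper bounds allow self-loops, and all our constructions are loopless.

We write
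\begin{equation*}
\omega_i:=\frac{\lambda_i}{1-\lambda_i},\qquad c_i:=\frac{2\beta_i}{1-\beta_i}.
\end{equation*}
If $\alpha=0$ and \eqref{eq:E1} holds, then $x_i\delta_i=\lambda_i(1-\beta_i)m_i$, where
\begin{equation}\label{eq:margin}
m_i:=\varepsilon_ix_i(A\vect x)_i+c_i(x_iy_i-\lambda_i)
\end{equation}
is the \emph{margin} of agent $i$. The next lemma records some standard facts.

\begin{lemma}\label{lem:strict}
For each $\vect x$, the system \eqref{eq:E1} has a unique solution, and it lies in $[-1,1]^n$. A strict equilibrium $(\vect x^*,\vect y^*)$ attracts every state $(\vect x^*,\vect y)$ with $\vect y$ close to $\vect y^*$, provided that each agent activates infinitely often. Under small changes of the layers and parameters, it persists with the same actions and nearby opinions.
\end{lemma}
\begin{proof}
For fixed $\vect x$, the right side of \eqref{eq:E1} maps $[-1,1]^n$ to itself and is a contraction in the maximum norm, with factor $\max_i(1-\lambda_i)$. Its fixed point is therefore unique and continuous in the data, which gives the first and last claims. In a small ball around $\vect y^*$ no action changes. The distance to $\vect y^*$ then never increases, and it shrinks by the contraction factor whenever all agents have activated.
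\end{proof}

In particular, a network with a strict equilibrium can be made connected by mixing each layer with a small multiple of $(\vect1\vect1^\top-I)/(n-1)$. This preserves symmetry and looplessness.

\subsection{Misalignment}

\begin{definition}[Misaligned agents]
The set of misaligned agents is $\cM(\vect z):=\{i:x_iy_i<0\}$, and their share is $\mu(\vect z):=|\cM(\vect z)|/n$.
\end{definition}

In the notation of~\cite{liang}, $\cM=\cV_{-1}^+\cup\cV_1^-$. An equilibrium has $\mu=0$ if and only if (iff) it is a consensus, $\vect x=\vect y=\pm\vect1$, or a polarized configuration in the sense of~\cite{liang}.

The following assumptions are used only where they are invoked.

\begin{assumption}[Homogeneous population]\label{as:hom}
Both layers are undirected, $\alpha=0$, and $(\lambda_i,\beta_i,\varepsilon_i)=(\lambda,\beta,\varepsilon)$ for all $i$.
\end{assumption}

\begin{assumption}[Single layer]\label{as:single}
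The layers coincide: $A=W$.
\end{assumption}

When a parameter is common to all agents we drop its index, and we put
\begin{equation*}
\theta:=1-\lambda,\qquad \kappa:=c\,\theta=\frac{2\beta(1-\lambda)}{1-\beta}.
\end{equation*}

\section{Results for General Populations}\label{sec:general}

\subsection{Undirected Networks}

\begin{definition}[Camp]
Let $W$ be undirected. A \emph{camp} of a state is a connected component of the subgraph of $W$ induced by $\{i:y_i>0\}$, or of the one induced by $\{i:y_i<0\}$.
\end{definition}

Every misaligned agent belongs to a camp. The following inequality limits how many of them a camp can sustain. For a set $\mathcal S$, let $\omega(\mathcal S):=\sum_{i\in\mathcal S}\omega_i$.

\begin{lemma}[Camp inequality]\label{lem:camp}
Let $W$ be undirected, let $\vect z$ satisfy \eqref{eq:E1}, and let $\cC$ be a camp with $\cH:=\cC\cap\cM(\vect z)\neq\emptyset$. Put $\cL:=\cC\setminus\cH$ and $F:=\sum_{i\in\cH}\sum_{j\in\cL}w_{ij}$. Then $\cL\ne\emptyset$, $F>0$, and
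\begin{equation}\label{eq:camp}
\frac1{\omega(\cH)}>\frac1F+\frac1{\omega(\cL)} .
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{app:camp}.\end{proof}

\begin{remark}
Equation \eqref{eq:E1} describes a Friedkin--Johnsen equilibrium~\cite{fj} with the actions in the role of prejudices. Such equilibria have a known electrical interpretation~\cite{ghaderi}, in which $\omega_i$ is a conductance joining agent $i$ to a source at voltage $x_i$. Our proof uses the idea of Rayleigh's shorting method~\cite{doyle}. The weaker consequence $\omega(\cH)<\omega(\cL)$ is akin to the maximal ergodic lemma for Abel means~\cite{rota}. The term $1/F$ is what produces the optimal constants.
\end{remark}

\begin{theorem}\label{thm:general}
Let $W$ be undirected and $\lambda_i\in[\lambda_-,\lambda_+]\subset(0,1)$ for all $i$. Let $A$, $\alpha$, $\beta_i$, and $\varepsilon_i$ be arbitrary. If $\lambda_-\ge1/2$, then no equilibrium has a misaligned agent. If $\lambda_-<1/2$, put
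\begin{equation*}
R:=\frac{\lambda_+}{\lambda_-}\min\Big\{1-\lambda_-,\ \frac{1-2\lambda_-}{1-\lambda_+}\Big\}.
\end{equation*}
Then, at every equilibrium, the share of misaligned agents is below $R/(1+R)$, both in each camp and in the population. For suitable choices of the free parameters, this value is approached by strict equilibria on connected, loopless, undirected networks.
\end{theorem}
\begin{proof}See Appendix~\ref{app:general}.\end{proof}

\begin{corollary}\label{cor:general}
In the setting of Theorem~\ref{thm:general}, the following hold.
\begin{enumerate}
\item[i)] An equilibrium with $\mu>1/2$ exists for some network and parameters iff $1/\lambda_--1/\lambda_+>1$.
\item[ii)] If $\lambda_i=\lambda<1/2$ for all $i$, the optimal bound is $\mu<h(\lambda)$.
\item[iii)] In case ii), suppose that at an equilibrium a share at least $s$ plays one action, while a share at least $s$ strictly prefers the other. Then
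\begin{equation*}
s<\frac{2-3\lambda}{3-4\lambda}<\frac23,
\end{equation*}
and the first bound is optimal.
\end{enumerate}
\end{corollary}
\begin{proof}See Appendix~\ref{app:general}.\end{proof}

Thus, on an undirected network, a misaligned majority requires agents who differ in their action weights. Item iii) limits unpopular norms: with a common action weight, a norm cannot be both followed by two thirds of the population and opposed by two thirds.

When the two layers may differ, the opinion weight acts only as a switch, and the type of the agents plays no role.

\begin{proposition}\label{prop:two}
Fix $\lambda$, $\beta$, and $\varepsilon$. The supremum of $\mu$ over all equilibria of all networks satisfying Assumption~\ref{as:hom} is $h(\lambda)$ if $\lambda<1/2$ and $c\lambda<1$. Otherwise it is $0$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:general}.\end{proof}

\begin{remark}
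The upper bound in Theorem~\ref{thm:general} uses only \eqref{eq:E1}, so it does not depend on the game that determines the actions. For instance, by~\cite[Lemma~2]{davidson}, the equilibria of the social-dilemma model satisfy \eqref{eq:E1} after rescaling to $[-1,1]$, with $\omega_i$ equal to the ratio of the self-consistency and opinion weights of that model. The bound therefore holds there too, in the absence of committed agents.
\end{remark}

\subsection{Directed Networks}

On a directed network, many agents can follow a few without being heard themselves. The quantity that remains bounded is the social power of the misaligned agents.

Let $\psi:[0,\infty)\to(0,1]$ be the piecewise linear function with nodes $\psi(j)=\theta^j$, $j=0,1,2,\dots$ It is convex and strictly decreasing. For $\lambda<1/2$, define $\tau(\lambda)$ by
\begin{equation*}
\psi(\tau(\lambda))=1-2\lambda .
\end{equation*}
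Since $\theta^2>1-2\lambda$, we have $\tau(\lambda)>2$.

\begin{theorem}\label{thm:directed}
Let $W$ be connected, possibly directed, and let $\lambda_i=\lambda<1/2$ for all $i$. Let $A$, $\alpha$, $\beta_i$, and $\varepsilon_i$ be arbitrary. Then every equilibrium satisfies
\begin{equation*}
\pi(\cM(\vect z))<\frac1{\tau(\lambda)}<\frac12 .
\end{equation*}
For coordinating agents with $\alpha=0$ and any common $\beta$ with $c\lambda<1$, the value $1/\tau(\lambda)$ is approached by strict equilibria of two-layer networks with $W$ doubly stochastic. Without double stochasticity, $\mu$ can be arbitrarily close to $1$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:directed}.\end{proof}

\begin{remark}
For $\lambda\le(3-\sqrt5)/2$, we have $\tau=2+\lambda/(1-\lambda)^2$, to be compared with $1/h=2+\lambda/(1-2\lambda)$. Reciprocity matters most as $\lambda\uparrow1/2$. There $h$ vanishes linearly, whereas $1/\tau$ vanishes only like $1/\log_2\frac1{1-2\lambda}$.
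\end{remark}

\section{Results for Coordinating Agents}\label{sec:coo}

We now turn to the single-layer setting in which~\cite{liang} studies polarization. Let $\mu_\varepsilon^*(\lambda,\beta)$ be the supremum of $\mu$ over all equilibria of all networks, of any size, under Assumptions~\ref{as:hom} and~\ref{as:single}.

A misaligned coordinating agent needs neighbors who share their action, in order to keep it. They also need neighbors who take the other action, in order to keep their opinion. On a single layer these two needs compete.

\begin{theorem}\label{thm:coo}
Let Assumptions~\ref{as:hom} and~\ref{as:single} hold with $\varepsilon=+1$. Then
\begin{equation*}
\mu^*_{+1}(\lambda,\beta)=
\begin{cases}
\dfrac{1-(3+\kappa)\lambda}{2-(4+2\kappa)\lambda}&\text{if }(3+\kappa)\lambda<1,\\[2mm]
0&\text{otherwise.}
\end{cases}
\end{equation*}
In the first case, the supremum is approached by strict equilibria on connected loopless networks.
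\end{theorem}
\begin{proof}See Appendix~\ref{app:coo}.\end{proof}

Hence every equilibrium of every network in this setting is a consensus or is polarized iff $(3+\kappa)\lambda\ge1$. This holds for all $\beta$ once $\lambda\ge1/3$.

\section{Results for Anti-coordinating Agents}\label{sec:anti}

\subsection{Worst-Case Equilibria}

For an anti-coordinating agent, neighbors who take the other action serve both needs at once. The binding constraint can instead be that these neighbors must be willing to keep their own action.

\begin{theorem}\label{thm:anti}
Let Assumptions~\ref{as:hom} and~\ref{as:single} hold with $\varepsilon=-1$. If
\begin{equation}\label{eq:window}
\frac{3\lambda-1}{\lambda^2}<c<\frac1\lambda,
\end{equation}
then $\lambda<1/2$ and $\mu^*_{-1}(\lambda,\beta)=h(\lambda)$, and the supremum is approached by strict equilibria on connected loopless networks. If \eqref{eq:window} fails, then $\mu^*_{-1}(\lambda,\beta)=0$, so that every equilibrium is a consensus or is polarized.
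\end{theorem}
\begin{proof}See Appendix~\ref{app:anti}.\end{proof}

\subsection{Unavoidable Misalignment}

A large worst-case share does not exclude other equilibria without misalignment. By \eqref{eq:margin}, each agent has margin $\varepsilon+\kappa$ at a consensus (cf.~\cite[Theorems~1 and~5]{liang}). A consensus is thus always an equilibrium for coordinating agents, and it is one for anti-coordinating agents iff $c\ge1/(1-\lambda)$. In all the remaining part of the window \eqref{eq:window}, the best equilibrium of a network can be almost as misaligned as the worst equilibrium of any network.

\begin{theorem}\label{thm:forced}
Let $\varepsilon=-1$, $\lambda<1/2$, and
\begin{equation}\label{eq:forced}
\frac{3\lambda-1}{\lambda^2}<c<\frac1{1-\lambda}.
\end{equation}
For every $\eta>0$, there is a connected loopless network satisfying Assumptions~\ref{as:hom} and~\ref{as:single} that has exactly two equilibria, $\vect z^*$ and $-\vect z^*$. They are strict, and $\mu(\pm\vect z^*)>h(\lambda)-\eta$. If one agent activates at each step, chosen independently and uniformly at random, then from every initial state the dynamics on this network converge almost surely to one of them.
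\end{theorem}
\begin{proof}See Appendix~\ref{app:forced}.\end{proof}

The range \eqref{eq:forced} is nonempty for every $\lambda<1/2$, because
\begin{equation}\label{eq:identity}
\lambda^2-(3\lambda-1)(1-\lambda)=(1-2\lambda)^2 .
\end{equation}

\begin{example}
Take $\lambda=2/5$, so that $h(\lambda)=1/4$. On a single layer, coordinating agents are never misaligned at equilibrium. For anti-coordinating agents, Theorems~\ref{thm:anti} and~\ref{thm:forced} give the following suprema over networks of the share $\mu$ at the most and at the least misaligned equilibrium.
\begin{center}\upshape
\begin{tabular}{ccc}
\hline
$\beta$ & most misaligned & least misaligned\\
\hline
$(0,5/13]$ & $0$ & $0$\\
$(5/13,5/11)$ & $1/4$ & $1/4$\\
$[5/11,5/9)$ & $1/4$ & $0$\\
$[5/9,1)$ & $0$ & $0$\\
\hline
\end{tabular}
\end{center}
Increasing $\beta$ raises the penalty on inconsistency in \eqref{eq:payoff}, yet it first creates misalignment and only later removes it.
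\end{example}

\begin{example}
Three agents already suffice to exclude both consensus and polarization. Take a triangle with weights $1/2$, and let $\varepsilon=-1$, $\lambda<1/3$, and $\kappa<1$. A consensus is not an equilibrium. Up to symmetry, the only other action vector is $(-1,+1,+1)$, for which \eqref{eq:E1} gives
\begin{equation*}
y_1=\frac{1-3\lambda}{3-\lambda}>0,\qquad y_2=y_3=\frac{1+\lambda}{3-\lambda}.
\end{equation*}
The margins $1-\kappa y_2$ and $c(y_2-\lambda)$ are positive. There are thus six equilibria, and each has one misaligned agent.
\end{example}

\section{Conclusion}\label{sec:conclusion}

We have determined how far actions and opinions can disagree at equilibria of the model in~\cite{liang}. With a common action weight, misaligned agents are a minority on undirected networks, and they hold a minority of the social power on connected directed networks. For homogeneous populations on a single undirected layer with $\alpha=0$, we found the exact worst case and the parameters for which some network forces it. Three problems remain open: i) the single-layer values for $\alpha>0$; ii) the optimal bounds in the presence of prejudices or of a committed minority of given size; and iii) the worst case on networks of bounded degree, since our extremal undirected networks are dense.

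\appendices

\section{Proof of Lemma~\ref{lem:camp}}\label{app:camp}
Equation \eqref{eq:E1} is invariant under $\vect z\mapsto-\vect z$, so we may assume that $y_i>0$ on $\cC$. Then $x_i=-1$ on $\cH$ and $x_i=+1$ on $\cL$. Dividing \eqref{eq:E1} by $1-\lambda_i$ gives
\begin{equation}\label{eq:kirchhoff}
\sum\nolimits_{j\in\cV}w_{ij}(y_i-y_j)+\omega_iy_i=\omega_ix_i .
\end{equation}
Define a matrix $Q$ on $\mathbb R^{\cC}$ by
\begin{equation*}
(Q\vect v)_i=\sum\nolimits_{j\in\cC}w_{ij}(v_i-v_j)+\omega_iv_i .
\end{equation*}
It is symmetric and strictly diagonally dominant, with positive diagonal and nonpositive off-diagonal entries. Hence it is positive definite, and $Q^{-1}$ has nonnegative entries.

If $i\in\cC$, $j\notin\cC$, and $w_{ij}>0$, then $y_j\le0<y_i$. Dropping these terms from \eqref{eq:kirchhoff} shows that the restriction of $\vect y$ to $\cC$ satisfies $(Q\vect y)_i\le\omega_ix_i$. On $\cC$, put $\vect u=(\vect1-\vect y)/2$, and let $b_i=\omega_i$ on $\cH$ and $b_i=0$ on $\cL$. Since $(Q\vect1)_i=\omega_i$, we get $Q\vect u\ge\vect b$, and so $\vect u\ge Q^{-1}\vect b$. Every entry of $\vect u$ is below $1/2$. Together with the Cauchy--Schwarz inequality, this gives
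\begin{equation*}
\frac{\omega(\cH)}2>\vect b^\top\vect u\ge\vect b^\top Q^{-1}\vect b\ge\frac{(\vect b^\top\vect v)^2}{\vect v^\top Q\vect v}
\end{equation*}
for every nonzero $\vect v$. Take $v_i=1$ on $\cH$ and $v_i=t$ on $\cL$. Then $\vect b^\top\vect v=\omega(\cH)$ and $\vect v^\top Q\vect v=\omega(\cH)+F(1-t)^2+\omega(\cL)t^2$. Therefore
\begin{equation*}
\omega(\cH)<F(1-t)^2+\omega(\cL)t^2\qquad\text{for all }t\in\mathbb R .
\end{equation*}
The choice $t=0$ shows that $F>0$, so $\cL\ne\emptyset$. The choice $t=F/(F+\omega(\cL))$ gives $\omega(\cH)<F\omega(\cL)/(F+\omega(\cL))$, which is \eqref{eq:camp}.\qed

\section{Two-Block Networks}\label{app:block}
The undirected constructions use one family of layers. Take disjoint sets $\cH$ and $\cL$ of sizes $k,\ell\ge2$, put $r=k/\ell$, and let $0<p\le\min\{1,1/r\}$. The layer $B(k,\ell,p)$ gives a pair of distinct agents the weight
\begin{equation*}
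\frac{1-p}{k-1}\ \text{ within }\cH,\qquad \frac p\ell\ \text{ across},\qquad \frac{1-rp}{\ell-1}\ \text{ within }\cL .
\end{equation*}
It is stochastic, undirected, connected, and loopless. Every positive rational $r$ can be realized.

Let $W=B(k,\ell,p)$, and let $\omega_i$ equal $\omega_\cH$ on $\cH$ and $\omega_\cL$ on $\cL$. The \emph{block state} has $x_i=-1$ on $\cH$, $x_i=+1$ on $\cL$, and opinions
\begin{equation*}
y_\cH=\frac J{\omega_\cH}-1,\qquad y_\cL=1-\frac{rJ}{\omega_\cL},
\end{equation*}
where $J=2/(1/\omega_\cH+1/p+r/\omega_\cL)$. Since $p(y_\cL-y_\cH)=J$, these opinions satisfy \eqref{eq:kirchhoff}, and hence \eqref{eq:E1}. They depend continuously on $(r,p)$ and do not otherwise depend on $k$ and $\ell$. We use three properties.
\begin{enumerate}
\item[(B1)] $y_\cH>0$ iff $1/\omega_\cH>1/p+r/\omega_\cL$. In that case all opinions are positive, $\mu=r/(1+r)$, and \eqref{eq:E1} gives $y_i>\lambda_i$ on $\cL$.
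\item[(B2)] If $\omega_\cH=\omega_\cL=\omega$, the condition in (B1) reads $p(1-r)>\omega$. When $p(1-r)=\omega$, the formulas give $y_\cH=0$ and $y_\cL=1-r$.
\item[(B3)] If $A=B(k,\ell,q)$, then $x_i(A\vect x)_i$ equals $1-2q$ on $\cH$ and $1-2rq$ on $\cL$.
\end{enumerate}

\section{Proofs of Theorem~\ref{thm:general}, Corollary~\ref{cor:general}, and Proposition~\ref{prop:two}}\label{app:general}

\textbf{Theorem~\ref{thm:general}.}
Put $\omega_\pm=\lambda_\pm/(1-\lambda_\pm)$. Consider a camp with $\cH\ne\emptyset$, and let $r=|\cH|/|\cL|$. Since $W$ is symmetric and stochastic, $F\le\min\{|\cH|,|\cL|\}$. Also, $\omega(\cH)\ge\omega_-|\cH|$ and $\omega(\cL)\le\omega_+|\cL|$. Multiplying \eqref{eq:camp} by $|\cH|$ gives
\begin{equation}\label{eq:r}
\frac1{\omega_-}>\max\{1,r\}+\frac r{\omega_+}.
\end{equation}
This is impossible if $\lambda_-\ge1/2$, since then $\omega_-\ge1$. Otherwise, \eqref{eq:r} is equivalent to the pair of inequalities
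\begin{equation*}
r<\omega_+\Big(\frac1{\omega_-}-1\Big),\qquad r<\frac{\omega_+}{\omega_-(1+\omega_+)},
\end{equation*}
that is, to $r<R$. This proves the bound in each camp. The camps are disjoint and contain $\cM$, so the bound holds in the population.

For optimality, take a positive rational $r<R$ and $p=\min\{1,1/r\}$. Let $W=B(k,\ell,p)$, with $\lambda_i=\lambda_-$ on $\cH$ and $\lambda_i=\lambda_+$ on $\cL$. By \eqref{eq:r} and (B1), the block state has $\mu=r/(1+r)$. Choose $\alpha=0$, $\varepsilon_i=+1$, $c_i<1/4$, and $A=B(k,\ell,p/4)$. By (B3), every margin is at least $1/2-2c_i>0$, so the state is a strict equilibrium. Now let $r\uparrow R$.\qed

\textbf{Corollary~\ref{cor:general}.}
We have $R>1$ iff \eqref{eq:r} holds at $r=1$, which is the condition in i). That condition also forces $\lambda_-<1/2$. If $\lambda_-=\lambda_+=\lambda$, then $R=1-\omega$ and $R/(1+R)=h(\lambda)$, which gives ii).

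For iii), write $h=h(\lambda)$. The agents who strictly prefer the second action form a union of camps, so a fraction greater than $1-h$ of them play it. Hence $(1-h)s<1-s$, that is, $s<1/(2-h)=(2-3\lambda)/(3-4\lambda)$. For optimality, take the construction above, in which everyone prefers $+1$ and a share close to $h$ plays $-1$. Add a separate complete graph of coordinating agents at the consensus $-1$, forming a share close to $(1-h)/(2-h)$ of the whole population. The shares playing $-1$ and preferring $+1$ both approach $1/(2-h)$.\qed

\textbf{Proposition~\ref{prop:two}.}
If $i$ is misaligned at an equilibrium, then \eqref{eq:margin} gives
\begin{equation}\label{eq:need}
c\lambda<\varepsilon x_i(A\vect x)_i\le1 .
\end{equation}
With Theorem~\ref{thm:general}, this proves the upper bounds.

Now let $\lambda<1/2$ and $c\lambda<1$. Take the block state of $W=B(k,\ell,1)$ with $r\uparrow1-\omega$. By (B1) and (B2), $y_\cH$ is positive and tends to $0$, and $\mu\to h(\lambda)$. If $\varepsilon=+1$, take $A=B(k,\ell,q)$ with $q$ small. The margins $1-2q-c(\lambda+y_\cH)$ and $1-2rq+c(y_\cL-\lambda)$ are eventually positive.

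If $\varepsilon=-1$, take two disjoint copies of $W$, carrying the block state and its negative. Each action is then played by $k+\ell$ agents. Let $a_{ij}=1/(k+\ell)$ when $x_i\ne x_j$, and $a_{ij}=0$ otherwise. The margins $1-c(\lambda+y_\cH)$ and $1+c(y_\cL-\lambda)$ are again eventually positive.\qed

\section{Proof of Theorem~\ref{thm:directed}}\label{app:directed}

\textbf{Upper bound.}
Assume that $\cM\ne\emptyset$. By \eqref{eq:E1}, every agent satisfies $|y_i|\le\theta(W|\vect y|)_i+\lambda$. For $i\in\cM$, we have the stronger bound $|y_i|=-x_iy_i\le\theta(W|\vect y|)_i-\lambda$. Thus $\vect u=\vect1-|\vect y|$ satisfies
\begin{equation*}
u_i\ge\theta(W\vect u)_i+
\begin{cases}2\lambda&\text{if }i\in\cM,\\0&\text{otherwise.}\end{cases}
\end{equation*}
Run the chain of Lemma~\ref{lem:kac} with $\mathcal S=\cM$. Induction on $t\ge1$ gives
\begin{equation*}
\E u_{I_0}\ge2\lambda+\E\big[\theta^{\min(t,T)}u_{I_{\min(t,T)}}\big].
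\end{equation*}
By bounded convergence, $\E u_{I_0}\ge2\lambda+\E[\theta^Tu_{I_T}]$. Since $I_T$ and $I_0$ have the same law, this rearranges to
\begin{equation*}
\E\theta^T\le1-2\lambda-\E\big[(1-\theta^T)|y_{I_T}|\big]<1-2\lambda .
\end{equation*}
The last step uses that opinions are nonzero on $\cM$. As $T$ is an integer, Jensen's inequality yields
\begin{equation*}
\psi\big(1/\pi(\cM)\big)=\psi(\E T)\le\E\psi(T)=\E\theta^T<\psi(\tau).
\end{equation*}
Since $\psi$ is decreasing, $\pi(\cM)<1/\tau$.

\textbf{Optimality.}
Take a rational $t>\tau$ and integers $T_1,\dots,T_k\in\{\lfloor t\rfloor,\lfloor t\rfloor+1\}$ with mean $t$, where $k\ge2$. Each $T_a$ is at least $2$, and the mean of the numbers $\theta^{T_a}$ is $\psi(t)$.

The population consists of a set $\cH$ of $k$ agents and of $k$ disjoint directed paths, the $a$th having $T_a-1$ agents. Each agent of $\cH$ gives weight $1/k$ to the first agent of every path. Each path agent gives weight $1$ to their successor, and the successor of the last agent of path $a$ is the $a$th agent of $\cH$. This layer $W$ is connected, loopless, and doubly stochastic.

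Let $x_i=-1$ on $\cH$ and $x_i=+1$ elsewhere. The solution of \eqref{eq:E1} is
\begin{equation*}
y_\cH=1-\frac{2\lambda}{1-\psi(t)}>0
\end{equation*}
on $\cH$, and $1-\theta^d(1-y_\cH)>\lambda$ at a path agent $d$ steps before $\cH$. Hence $\pi(\cM)=\mu=1/t$. As $t\downarrow\tau$, we have $y_\cH\to0$. Take $A=B(k,k(t-1),q)$. By (B3) and $c\lambda<1$, all margins are positive when $q$ and $t-\tau$ are small.

Finally, add any number of agents who play $-1$, receive no weight from anyone, and have the same rows in $A$ and $W$ as a fixed agent of $\cH$. They have that agent's opinion and margin, so $\mu$ approaches $1$. The network can then be made connected by Lemma~\ref{lem:strict}.\qed

\section{Proof of Theorem~\ref{thm:coo}}\label{app:coo}
Put $p_*=(1-c\lambda)/2$. Consider an equilibrium and a camp with $\cH\ne\emptyset$. The agents of $\cL$ and $\cH$ play opposite actions, so \eqref{eq:need} gives
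\begin{equation*}
c\lambda<x_i(W\vect x)_i\le1-2\sum\nolimits_{j\in\cL}w_{ij}\qquad(i\in\cH).
\end{equation*}
Summing over $\cH$ and using Lemma~\ref{lem:camp}, we get $0<F<p_*|\cH|$. In particular, $p_*>0$. Multiplying \eqref{eq:camp} by $\omega|\cH|$ now yields
\begin{equation*}
\frac{|\cH|}{|\cL|}<\rho:=1-\frac\omega{p_*}=\frac{1-(3+\kappa)\lambda}{1-(1+\kappa)\lambda}.
\end{equation*}
The last denominator equals $2\theta p_*>0$. Misalignment therefore requires $(3+\kappa)\lambda<1$, and summing over camps gives $\mu<\rho/(1+\rho)$, which is the stated value.

Conversely, let $(3+\kappa)\lambda<1$, so that $p_*>0$ and $0<\rho<1$. Fix a rational $r\in(0,\rho)$. Then $p_0:=\omega/(1-r)<p_*<1/2$. Take the block state of $A=W=B(k,\ell,p)$ with $p\in(p_0,1/2)$. By (B1) and (B2), $\mu=r/(1+r)$. On $\cL$, the margin is $1-2rp+c(y_\cL-\lambda)>0$. On $\cH$, it is $1-2p-c(\lambda+y_\cH)$, which tends to $2(p_*-p_0)>0$ as $p\downarrow p_0$. The state is thus a strict equilibrium for $p$ close to $p_0$. Letting $r\uparrow\rho$ completes the proof.\qed

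\section{Proof of Theorem~\ref{thm:anti}}\label{app:anti}

\textbf{Inside the window.}
Condition \eqref{eq:window} implies $3\lambda-1<\lambda$, so $\lambda<1/2$. The upper bound is Corollary~\ref{cor:general}. For the lower bound, take the block state of $A=W=B(k,\ell,1)$ and let $r\uparrow1-\omega$. By (B1) and (B2), $\mu\to h(\lambda)$, $y_\cH\to0$, and $y_\cL\to\omega$. By (B3), the margins on the two blocks satisfy
\begin{equation}\label{eq:margins}
\begin{aligned}
m_\cH&=1-c(\lambda+y_\cH)\ \to\ 1-c\lambda,\\
m_\cL&=2r-1+c(y_\cL-\lambda)\ \to\ \frac{1-3\lambda+c\lambda^2}{\theta}.
\end{aligned}
\end{equation}
Both limits are positive by \eqref{eq:window}. The block state is thus a strict equilibrium for all $r<1-\omega$ close enough to $1-\omega$.

\textbf{Outside the window.}
Suppose that an equilibrium has a misaligned agent. We show that \eqref{eq:window} holds. Its right inequality follows from \eqref{eq:need}.

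Since $\alpha=0$, the negative of an equilibrium is an equilibrium. We may therefore assume that $b:=\max\{y_i:x_i=-1\}$ is positive. Let $Y:=\max_iy_i$. Equation \eqref{eq:E1} at an agent attaining $b$ gives $b\le\theta Y-\lambda$. Consequently,
\begin{equation}\label{eq:Y}
\omega<Y\le1,\qquad Y-b\ge\lambda(1+Y).
\end{equation}
In particular, $\lambda<1/2$, and $Y$ is attained at an agent $j$ with $x_j=+1$. Let $g$ be the total weight that $j$ gives to agents playing $-1$. The condition $m_j\ge0$ reads
\begin{equation*}
2g\ge1-c(Y-\lambda).
\end{equation*}
On the other hand, \eqref{eq:E1} at $j$ gives $Y\le\lambda+\theta\big(Y-g(Y-b)\big)$. By \eqref{eq:Y}, this implies
\begin{equation*}
\theta g(1+Y)\le1-Y .
\end{equation*}
Combining the two bounds on $g$, we obtain $P(Y)\ge0$, where
\begin{equation*}
P(s):=2(1-s)-\theta(1+s)\big(1-c(s-\lambda)\big).
\end{equation*}
The quadratic $P$ is convex, and
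\begin{equation*}
P(\omega)=\frac{1-3\lambda+c\lambda^2}{\theta},\qquad P(1)=2\theta(\kappa-1).
\end{equation*}
Suppose that $c\le(3\lambda-1)/\lambda^2$. Then $P(\omega)\le0$. Moreover, \eqref{eq:identity} and $\lambda<1/2$ give $\kappa<1$, so $P(1)<0$. By convexity, $P<0$ on $(\omega,1]$, which contradicts $P(Y)\ge0$. Hence the left inequality in \eqref{eq:window} holds too.\qed

\section{Proof of Theorem~\ref{thm:forced}}\label{app:forced}

The hypotheses imply \eqref{eq:window} and $\kappa<1$. We use the network $A=W=B(k,\ell,1)$, on which all agents of $\cH$ have the same discriminant. We choose $k$ and $\ell$ so that it cannot vanish at an equilibrium, and then show that the common action of $\cH$ determines all other actions.

\textbf{Step 1: choice of the network.}
Call $r\in(0,1)$ \emph{exceptional} if $(1+\theta r-\kappa)/(\kappa\theta)$ can be written as a fraction of integers with positive denominator at most $8/(1-\kappa)$. Only finitely many $r$ are exceptional, and the rationals with odd denominator are dense. We can thus fix a non-exceptional rational $r\in(0,1-\omega)$ with odd denominator, so close to $1-\omega$ that $r/(1+r)>h(\lambda)-\eta$ and both margins in \eqref{eq:margins} are positive. These margins depend on $(k,\ell)$ only through $r$. Write $r=k/\ell$ with $k\ge2$ and with $\ell$ odd and so large that
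\begin{equation}\label{eq:large}
\frac4{\ell-1}<\min\{1-\kappa,\ m_\cL\}.
\end{equation}
The block state $\vect z^*$ and its negative are strict equilibria with the required share.

\textbf{Step 2: block averages.}
Let $\vect z$ be any state satisfying \eqref{eq:E1}, and put $\vect\xi=\kappa\vect y-\vect x$. Then $|\xi_i|\le2$, and $\delta_i=\lambda(1-\beta)d_i$ with $\vect d=W\vect\xi$. Denote the averages of $\vect x$, $\vect y$, and $\vect\xi$ over $\cH$ by $X_\cH$, $Y_\cH$, and $\Xi_\cH$, and likewise for $\cL$. Averaging \eqref{eq:E1} over each block gives
\begin{align*}
Y_\cH&=\theta Y_\cL+\lambda X_\cH,\\
Y_\cL&=\theta\big(rY_\cH+(1-r)Y_\cL\big)+\lambda X_\cL,
\end{align*}
and hence
\begin{equation}\label{eq:YL}
Y_\cL=\frac{X_\cL+\theta rX_\cH}{1+\theta r}.
\end{equation}
It follows that $e:=r\Xi_\cH+(1-r)\Xi_\cL$ is a linear function $e(X_\cH,X_\cL)$ of the average actions. From the weights of $W$,
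\begin{equation*}
d_i=\Xi_\cL\ \text{ on }\cH,\qquad
d_i=e+\frac{(1-r)(\Xi_\cL-\xi_i)}{\ell-1}\ \text{ on }\cL .
\end{equation*}
In particular,
\begin{equation}\label{eq:close}
|d_i-e|\le\frac4{\ell-1}\qquad(i\in\cL).
\end{equation}

\textbf{Step 3: no equilibrium has $\Xi_\cL=0$.}
Suppose that one does, so that $\kappa Y_\cL=X_\cL$. Let $S_\cH=kX_\cH$ and $S_\cL=\ell X_\cL$ be the sums of the actions in the two blocks. Since $\ell$ is odd, $S_\cL\ne0$. Replacing $\vect z$ by $-\vect z$ if necessary, we assume that $S_\cL\ge1$. By \eqref{eq:YL},
\begin{equation}\label{eq:tie}
\kappa\theta S_\cH=(1+\theta r-\kappa)S_\cL .
\end{equation}
Also, $\Xi_\cH=\theta X_\cL-(1-\kappa\lambda)X_\cH$ and $e=r\Xi_\cH$. Using \eqref{eq:tie}, and then $1-\kappa\lambda>\kappa\theta$, we find
\begin{align*}
\ell e&=\theta rS_\cL-(1-\kappa\lambda)S_\cH\\
&=-\frac{(1-\kappa)(1-\kappa\lambda+\theta r)}{\kappa\theta}S_\cL\le-(1-\kappa)S_\cL .
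\end{align*}
Some agent $i\in\cL$ plays $+1$, and so has $d_i\ge0$. By \eqref{eq:close}, $\ell e\ge-4\ell/(\ell-1)\ge-8$. Hence $1\le S_\cL\le8/(1-\kappa)$. But then \eqref{eq:tie} says that $r$ is exceptional, a contradiction.

\textbf{Step 4: uniqueness.}
By Step~3, at any equilibrium all agents of $\cH$ play the sign of $\Xi_\cL$. Up to a global sign, $X_\cH=-1$. Evaluating $e$ at the consensus $-1$ and at $\vect z^*$ gives
\begin{equation*}
e(-1,-1)=1-\kappa,\qquad e(-1,+1)=m_\cL .
\end{equation*}
By linearity, $e(-1,X_\cL)\ge\min\{1-\kappa,m_\cL\}$ for every $X_\cL\in[-1,1]$. Now \eqref{eq:large} and \eqref{eq:close} give $d_i>0$ for all $i\in\cL$. All these agents therefore play $+1$, and the equilibrium is $\vect z^*$ by Lemma~\ref{lem:strict}.

\textbf{Step 5: convergence.}
The layer is undirected and loopless, so the game has the exact potential
\begin{equation*}
\begin{split}
\Phi(\vect z)={}&-\frac{\lambda(1-\beta)}4\vect x^\top W\vect x-\frac{\lambda\beta}2\sum\nolimits_i(y_i-x_i)^2\\
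&-\frac{\theta\beta}4\sum\nolimits_{i,j}w_{ij}(y_i-y_j)^2,
\end{split}
\end{equation*}
of the kind used in~\cite{aghbolagh,liang}. Let $G(\vect z)\ge0$ be the average, over the agents, of the payoff gained by moving to a best response at $\vect z$. The function $G$ is continuous on the compact state space and vanishes exactly at the NEs, that is, at $\pm\vect z^*$.

Given $\vect z(t)$, the expected increase of $\Phi$ in one step is $G(\vect z(t))$. Since $\Phi$ is bounded, $\sum_t\E\,G(\vect z(t))<\infty$, so $G(\vect z(t))\to0$ almost surely. Every accumulation point of the trajectory is then $\vect z^*$ or $-\vect z^*$. Almost surely, each agent also activates infinitely often. As both equilibria are strict, Lemma~\ref{lem:strict} shows that the trajectory converges to one of them.\qed

\end{document}
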